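# Counting and Computing the Stable Real Solutions of Polynomial Systems in Bernstein Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ polynomial equations $f=0$ on the box $[0,1]^n$, each of degree at most $m$ in every variable and given by Bernstein coefficients in $[-1,1]$. The input consists of $N=n(m+1)^n$ numbers, but there may be $n!\,m^n$ roots, which is not polynomial in $N$. We show that this gap closes when the coefficients are uncertain by a fixed amount $\varepsilon=2^{-L}\le 1/4$. Using the maximum norm, call a connected component of $\{|f|\le\varepsilon\}$ *stable* if it contains a solution of $f=y$ for every $|y|\le\varepsilon$. Every component that keeps a root under all $\varepsilon$-perturbations of the coefficients is stable. We prove that the largest possible number of stable components is
$$\Big(\Theta\big(\min\{L\sqrt m,\ \sqrt{nmL},\ nm\}\big)\Big)^n,$$
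with absolute constants. We then give a randomized algorithm that returns only points of residual at most $\varepsilon$ and, with high probability, a point in every stable component. Up to a polynomial in the bit length of a coefficient, its running time is $(m+1)^{n+O(1)}(\log(m/\varepsilon))^{O(n)}$. This is $N^{O(\log L)}$, and so is polynomial in the input for each fixed $\varepsilon$. Under the randomized exponential time hypothesis, the order $\log L$ of the exponent is optimal, already for $m=3$. The main tool is a family of polynomial models, attached to control points, whose degree does not depend on the dimension.

**Keywords:** CAGD, Bernstein basis, real roots, subdivision, blossoms, Bézout bound, computational complexity.

## 1 Introduction

Intersection, distance and extremum problems in geometric design reduce to finding the real roots of a polynomial system inside a box. Sherbrooke and Patrikalakis [19] introduced the Projected-Polyhedron (PP) and Linear Programming (LP) algorithms for this task. They wanted a method that works on any input, scales acceptably with the size of the problem, and spends no effort on roots that the application does not need. They showed that one step of either algorithm has a cost comparable to the number of control points. They left open how the total cost depends on that number.

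There is an obstacle to any good answer. A system of $n$ multilinear equations has $N=n2^n$ coefficients and can have $n!=N^{\Theta(\log\log N)}$ simple roots in the box. No algorithm lists them in polynomial time. However, the control points of a design are known only to some accuracy $\varepsilon=2^{-L}$. A cluster of roots that disappears when the control points move by $\varepsilon$ is not determined by the data. We therefore ask how many clusters *are* determined by the data, and what it costs to find them all.

We answer both questions for systems with Bernstein coefficients in $[-1,1]$ and for $\varepsilon\le1/4$. The clusters in question are the stable components of Definition 4.1. They may contain multiple roots or continua of roots, and no bound on a condition number is assumed.

1. The $n$th root of the maximum number of stable components is $\min\{L\sqrt m,\sqrt{nmL},nm\}$, up to absolute constant factors (Theorem 6.1). At fixed accuracy, the factor $n!$ in the Bézout number disappears and $m$ is replaced by $\sqrt m$.
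2. A randomized algorithm finds a point in every stable component in time $N^{O(\log L)}$, with high probability (Theorem 7.1).
3. The order of this exponent is optimal, unless the randomized exponential time hypothesis fails (Theorem 7.3).

Section 2 reviews earlier work. Sections 3 and 4 fix the notation and state the problem. Section 5 constructs the local models on which the upper bounds rest. Section 6 counts stable components, and Section 7 presents and analyzes the algorithm. Section 8 gives an example on which PP and LP need superpolynomially many steps. It also treats simple roots without randomness, and unstable roots at a slightly higher cost. Section 9 lists limitations and open questions.

## 2 Literature Review

*Algebraic and homotopy methods* have costs governed by Bézout numbers. The general algorithms of real algebraic geometry [4] [17] solve our systems in time $(nm)^{O(n)}$, which is $N^{O(\log\log N)}$ for bounded $m$. Multihomogeneous methods [18] depend polynomially on $n!\,m^n$. We use the algorithms of [4] [17] as a subroutine, but only on systems of low degree.

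*Subdivision and grid methods* work directly with real roots. The algorithms of [19] were improved by preconditioning in [14], and a certified subdivision method is analyzed in [21]. The grid method of [6] has a cost that grows as a power of a condition number. We know of no bound for these methods that is polynomial in $N$ when $n$ varies.

*Low-degree approximation* bounds a number of roots by replacing the equations with Taylor polynomials on small cells and applying Bézout's theorem. This idea goes back to Yomdin; see [22]. Moroz [12] used piecewise approximation for fast univariate root finding. The closest work to our counting theorem is that of Tonelli-Cueto and Tsigaridas [20], who bound the number of real zeros polylogarithmically in a condition number when $n$ is fixed. Our Lemma 5.4 is an approximation of this familiar kind. By itself it leads to the bound $(C\sqrt{nmL})^n$, which is still superpolynomial in $N$. The main new step here is the removal of the factor $n^{n/2}$.

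*Random rounding* of the arguments of multilinear polynomials has been studied in game theory. The sampling argument of Babichenko, Barman and Peretz [2] gives a search time of $N^{O(\log\log\log N)}$ at fixed accuracy. Arieli and Babichenko [1] reach polynomial time when a small fraction of the conditions may fail. We also round at random and separate a small fraction of bad equations. We use the rounded point as the center of a Taylor expansion, and the points we return satisfy every equation to the given accuracy.

Several other ingredients are borrowed. Root neighborhoods are due to Mosier [13], and the conditioning of the Bernstein basis was studied by Farouki and Rajan [8]. We use blossoms [16] and the orthogonal expansion for biased product measures [15]. Truncating a series along a complex line is the basic device of Barvinok's interpolation method [3]. Encoding Boolean assignments by permutations is a standard source of lower bounds [11].

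## 3 Notation

The following conventions hold throughout.

1. The integers $n$ and $m$ are positive, $M=nm$ and $N=n(m+1)^n$.
2. We assume $0<\varepsilon\le1/4$ and put $L=\log(1/\varepsilon)$. The symbol $\log$ denotes the logarithm to base 2.
3. For a vector, $|\cdot|$ is the maximum norm. For a matrix, $\|\cdot\|$ is the corresponding operator norm. The Jacobian matrix of $f$ is $f'$.
4. All implied constants are absolute.
5. The numerical inputs of an algorithm are rationals with a common denominator. Running times count bit operations, and we suppress a factor polynomial in the largest bit length of an input number.

**Definition 3.1** *Let $b_{i,m}(t)=\binom mi t^i(1-t)^{m-i}$. A polynomial is* normalized *if it has the form*
$$g(x)=\sum_{H\in\{0,\dots,m\}^n}w_H\,b_{h_1,m}(x_1)\cdots b_{h_n,m}(x_n),\qquad w_H\in[-1,1].$$
*A* normalized system *is a vector $f=(f_1,\dots,f_n)$ of $n$ such polynomials.*

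On the box, a normalized polynomial satisfies $|g|\le1$, $|\partial_jg|\le2m$ and $|\partial_i\partial_jg|\le4m^2$.

**Definition 3.2** *Let $\sigma(t)=\sqrt{t(1-t)}$. For $x\in(0,1)^n$ and $v\in\mathbf C^n$, put*
$$\|v\|_x^2=\frac1m\sum_{j=1}^n\sigma(x_j)^2|v_j|^2 .$$

We will use the identity $\int_0^1dt/\sigma(t)=\pi$ twice.

## 4 Formulation

For a normalized system $f$, let
$$P_\varepsilon=\{x\in[0,1]^n:\ |f(x)|\le\varepsilon\}.$$
The Bernstein basis is nonnegative and sums to one. Hence $P_\varepsilon$ consists exactly of the roots, in the box, of the systems whose coefficients differ from those of $f$ by at most $\varepsilon$.

**Definition 4.1** *A connected component $U$ of $P_\varepsilon$ is* stable *if $f(U)=[-\varepsilon,\varepsilon]^n$.*

If $U$ is not stable, then moving each control polyhedron vertically by a suitable amount, at most $\varepsilon$, leaves no root in $U$. Our problem is to compute a finite subset of $P_\varepsilon$ that meets every stable component.

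We quote four standard facts.

- **(F1) Bézout's inequality** [4]. A system of $j$ polynomials of total degree at most $k$ in $j$ variables has at most $k^j$ nonsingular zeros.
- **(F2) The area formula.** If $g:\mathbf R^j\to\mathbf R^j$ is polynomial and $U$ is a Borel set, then $\int_U|\det g'|$ is the integral over $y$ of the number of nonsingular solutions of $g=y$ in $U$. In particular, it is at least $\operatorname{vol}g(U)$.
- **(F3) Connected components** [4]. A subset of $\mathbf R^n$ defined by a conjunction of $s$ polynomial equations and inequalities of degree at most $d$ has at most $(2sd)^{O(n)}$ components.
- **(F4) Algebraic solving** [4] [17]. Let one polynomial of degree at most $d\ge2$ in $j$ variables have integer coefficients of at most $b$ bits. In $d^{O(j)}(b+p)^{O(1)}$ bit operations one can compute $d^{O(j)}$ rational points of $[0,1]^j$ such that each isolated real zero in $[0,1]^j$ is within $2^{-p}$ of one of them.

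We also need the *blossom* of a normalized polynomial $g$. Divide $M$ variables into $n$ groups of $m$. The blossom $G$ is the multi-affine polynomial whose value at $z\in\{0,1\}^M$ is $w_H$, where $h_j$ is the number of ones in group $j$. It is symmetric within each group. If $\bar x\in\mathbf R^M$ repeats each $x_j$ exactly $m$ times, then $g(x)=G(\bar x)$.

**Lemma 4.2** *Let $G$ be any multi-affine polynomial with complex coefficients, and let $p\in(0,1)^M$. Then*
$$G(y)=\sum_{S\subset\{1,\dots,M\}}\gamma_S\prod_{\nu\in S}\frac{y_\nu-p_\nu}{\sigma(p_\nu)},\qquad \sum_S|\gamma_S|^2\le\max_{z\in\{0,1\}^M}|G(z)|^2. \tag{1}$$
*Moreover, every normalized $g$ satisfies $\|\nabla g(x)\|_x\le1$ on $(0,1)^n$.*

**Proof:** The products in (1) form a basis of the multi-affine polynomials. They are orthonormal when the $y_\nu\in\{0,1\}$ are independent with means $p_\nu$. This proves (1).

For any polynomial $K$ in $M$ variables, the Cauchy–Schwarz inequality within each group gives
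$$\big\|\nabla_x\,[K(\bar x)]\big\|_x^2\le\sum_{\nu=1}^M\sigma(\bar x_\nu)^2\,|\partial_\nu K(\bar x)|^2. \tag{2}$$
Take $K$ to be the blossom of $g$, and take $p=\bar x$. The right side is then $\sum_\nu|\gamma_{\{\nu\}}|^2\le1$. □

## 5 Local Models of Low Degree

### 5.1 Motivation

Suppose that each side of the box is cut into a constant number of pieces. The resulting cells have Euclidean diameter of order $\sqrt n$. A Taylor polynomial that is accurate on a whole cell must then have a degree that grows with $n$.

We ask for less. Each control point of each cell receives its own model. No model needs to be accurate on the whole cell. We only require that, at each point $x$, *most* models are accurate, where each model is weighted by the value at $x$ of its Bernstein basis function. This can be achieved with a degree independent of both $n$ and $m$.

### 5.2 Generating the Models

**Definition 5.1** *An* atlas *is a finite family of pairs $(c_i,\omega_i)$, where $c_i\in[0,1]^m$ and the $\omega_i:(0,1)\to[0,1]$ are measurable with sum 1. Its* mass *is $\Omega=\sum_i\sup\omega_i$. For a multi-index $I=(i_1,\dots,i_n)$, put*
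$$c_I=(c_{i_1},\dots,c_{i_n})\in[0,1]^M,\qquad \omega_I(x)=\prod_j\omega_{i_j}(x_j).$$
*For a normalized $g$ with blossom $G$, write*
$$\varphi_I(s,x)=G\big(c_I+s(\bar x-c_I)\big)=\sum_d\varphi_{I,d}(x)\,s^d .$$
*The* model of order $k$ *is $T_Ig=\sum_{d\le k}\varphi_{I,d}$, and its error is $D_Ig=g-T_Ig$. The models are* $\eta$-accurate *if, for every normalized $g$ and every $x\in(0,1)^n$,*
$$\sum_I\omega_I(x)\Big(|D_Ig(x)|^2+\|\nabla D_Ig(x)\|_x^2\Big)\le\frac{\eta^3}2. \tag{3}$$

The polynomial $T_Ig$ has total degree at most $k$. Since $\varphi_I(1,x)=g(x)$, its error is $\sum_{d>k}\varphi_{I,d}$. We use two atlases.

*The control-point atlas.* Cut $[0,1)$ into 32 equal intervals $[a,a')$. For each interval and each $0\le i\le m$, take the center consisting of $i$ copies of $a'$ and $m-i$ copies of $a$. Its weight is $b_{i,m}(32(t-a))$ on $[a,a')$ and zero elsewhere. For $k=0$, the models are the Bernstein coefficients of $g$ after subdivision into $32^n$ cells.

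*The cell atlas with parameter $r\ge1$.* Cut $[0,1/2]$ at the points $i^2/(2r^2)$, for $0\le i\le r$, and cut $[1/2,1]$ symmetrically. For each of the $2r$ intervals, the center consists of $m$ copies of the endpoint nearer to $1/2$. The weights are the indicator functions of the intervals, with each shared endpoint assigned to one of them. The mass is $2r$.

**Lemma 5.2** *For the control-point atlas, and for the cell atlas with $r=m$, all the models of order $k\ge1$ of a normalized polynomial can be computed in time $(m+1)^{n+O(1)}\,2^{O(n)}\binom{n+k}n k^{O(1)}$.*

**Proof:** The blossom of $b_{h,m}$ is the coefficient of $z^h$ in $\prod_{\nu=1}^m(1-y_\nu+zy_\nu)$. Treat the variables one at a time. At stage $j$, and for each center $c_i$, replace $b_{h,m}(x_j)$ by this blossom evaluated at $y_\nu=c_{i,\nu}+s(x_j-c_{i,\nu})$. Sum over $h$ and drop the powers of $s$ above $k$. After stage $n$, set $s=1$.

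At each stage we hold at most $(32(m+1))^n$ polynomials. In every monomial the total degree in $x$ is at most the degree in $s$. Each polynomial therefore has at most $(k+1)\binom{n+k}n$ terms. The bit lengths grow by only $(nm)^{O(1)}$. □

### 5.3 Bounding the Error

The central estimate of the paper is the following.

**Theorem 5.3** *Let $0<\eta\le1/4$. The models of the control-point atlas are $\eta$-accurate whenever $k\ge2\log(1/\eta)$. The mass of this atlas is at most $32(1+\pi\sqrt m)$.*

**Proof:**

*Step 1: A tail bound.* Let $\Phi(s)=\sum_d\Phi_ds^d$ be a polynomial with values in a complex Hilbert space, with $\|\Phi(s)\|^2\le K$ on the circle $|s|=2$. Parseval's identity gives $\sum_d4^d\|\Phi_d\|^2\le K$. By the Cauchy–Schwarz inequality,
$$\Big\|\sum_{d>k}\Phi_d\Big\|^2\le K\sum_{d>k}4^{-d}=\frac K3\,4^{-k}. \tag{4}$$

*Step 2: A random center.* Fix $x\in(0,1)^n$. Round each of the $M$ coordinates of $\bar x$ independently to an endpoint of its interval, so that its mean is unchanged. Call the result $c$. The number of upward roundings in each group is binomial. Hence $c$ equals $c_I$, up to permutations within groups, with probability $\omega_I(x)$. Such permutations do not change $\varphi_I$. Sums weighted by $\omega_I(x)$ are therefore expectations over $c$.

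The vector $u=c-\bar x$ has independent coordinates of mean zero. If $t=\bar x_\nu$ lies in $[a,a')$, then
$$\frac{\mathbf E\,u_\nu^2}{\sigma(t)^2}=\frac{t-a}t\cdot\frac{a'-t}{1-t}\le\frac{(a'-a)^2}{a'(1-a)}\le a'-a=\frac1{32}.$$

*Step 3: Values and gradients.* Expand $G$ as in (1) with $p=\bar x$. We have $c+s(\bar x-c)=\bar x+(1-s)u$, and $|1-s|\le3$ when $|s|=2$. The products $\prod_{\nu\in S}u_\nu$ are orthogonal, so
$$\mathbf E\,\big|G(\bar x+(1-s)u)\big|^2\le\sum_S|\gamma_S|^2\Big(\frac9{32}\Big)^{|S|}\le\sum_S|\gamma_S|^2. \tag{5}$$
Thus $\mathbf E|\varphi_I(s,x)|^2\le1$. Next apply (2) to $K(y)=G(c+s(y-c))$, with $c$ held fixed. The same orthogonality gives
$$\mathbf E\,\|\nabla_x\varphi_I(s,x)\|_x^2\le|s|^2\sum_\nu\sum_{S\ni\nu}|\gamma_S|^2\Big(\frac9{32}\Big)^{|S|-1}\le4\sum_S|\gamma_S|^2\,|S|\,2^{1-|S|}\le4 .$$
Apply (4), with $K=5$, to the vector of all values and gradients, in the norm that appears in (3). The left side of (3) is then at most $2\cdot4^{-k}\le2\eta^4\le\eta^3/2$.

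*Step 4: The mass.* Lemma 4.2, with $n=1$ and coefficients $\pm1$, gives $\sum_i|b_{i,m}'(t)|\le\sqrt m/\sigma(t)$. Since $\sup b_{i,m}\le b_{i,m}(0)+\int_0^1|b_{i,m}'|$, we obtain $\sum_i\sup b_{i,m}\le1+\pi\sqrt m$. □

The cell atlas is more economical at very high accuracy. It also gives a bound that holds at every point, which we will use to evaluate $f$ quickly.

**Lemma 5.4** *Let $0<\eta\le1/4$. The models of the cell atlas are $\eta$-accurate whenever $k\ge2\log(1/\eta)+24nm/r^2$. In that case $|D_Ig|\le\eta$ on the whole closed cell $I$.*

**Proof:** The interval with center $p=i^2/(2r^2)$ has length at most $i/r^2$, and $\sigma(p)\ge i/(2r)$. Each of its points $t$ therefore satisfies $|t-p|\le2\sigma(p)/r$ and $\sigma(t)\le\sigma(p)$. The same holds on $[1/2,1]$.

Let $x$ lie in cell $I$, and expand $G$ as in (1) with $p=c_I$. For $|s|=2$, the numbers $z_\nu=s(\bar x_\nu-p_\nu)/\sigma(p_\nu)$ have modulus at most $4/r$. Put
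$$Z=\prod_\nu(1+2|z_\nu|^2)\le e^{32M/r^2}.$$
The Cauchy–Schwarz inequality gives $|\varphi_I(s,x)|^2\le Z$, and also
$$\Big|\sum_{S\ni\nu}\gamma_S\prod_{\mu\in S\setminus\{\nu\}}z_\mu\Big|^2\le Z\sum_{S\ni\nu}|\gamma_S|^2\,2^{1-|S|}.$$
Summing over $\nu$ and using (2), we get $\|\nabla_x\varphi_I(s,x)\|_x^2\le4Z$. Now apply (4) with $K=5Z$, and note that $e^{32}<4^{24}$. The last assertion follows from (3) by continuity. □

### 5.4 A Determinant Inequality

A typical model approximates most of the equations, but perhaps not all of them. Even small errors in every row can change the Jacobian substantially in operator norm. We therefore compare determinants, and make no attempt to match individual roots.

For $A,B\subset\{1,\dots,n\}$ with $|A|=|B|$, define
$$J_{I,A,B}(x)=\Big|\det\big(\partial_jT_If_l(x)\big)_{l\in A,\,j\in B}\Big|$$
if $|T_If_l(x)|\le2\varepsilon$ for all $l\in A$, and $J_{I,A,B}(x)=0$ otherwise. The empty determinant is 1.

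**Lemma 5.5** *Let $f$ be a normalized system, and suppose that the models are $\eta$-accurate with $\eta\le\varepsilon$. Then every $x\in P_\varepsilon\cap(0,1)^n$ satisfies*
$$|\det f'(x)|\le2^{n+1}\sum_I\omega_I(x)\sum_{|A|=|B|}J_{I,A,B}(x)\prod_{j\notin B}\frac{\eta\sqrt m}{\sigma(x_j)}. \tag{6}$$

**Proof:** Choose $I$ with probability $\omega_I(x)$. Call equation $l$ *good* if
$$|D_If_l(x)|^2+\|\nabla D_If_l(x)\|_x^2\le\eta^2,$$
and *bad* otherwise. By (3) and Markov's inequality, each equation is bad with probability at most $\eta/2$. So, with probability at least $1/2$, at most $\eta n$ equations are bad. Fix such an $I$.

Write $f'(x)=X+Y$ as follows. For good $l$, row $l$ of $X$ is $\nabla T_If_l(x)$. For bad $l$, it is zero. In the norm $\|\cdot\|_x$, the good rows of $Y$ have length at most $\eta$. By Lemma 4.2, the bad rows have length at most 1. Laplace expansion gives
$$\det f'(x)=\sum_{|A|=|B|}\pm\det X_{A,B}\,\det Y_{A^c,B^c}.$$
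A term vanishes unless every equation in $A$ is good. In that case $|T_If_l(x)|\le\varepsilon+\eta\le2\varepsilon$ for $l\in A$, so $|\det X_{A,B}|=J_{I,A,B}(x)$.

Scale column $j$ of $Y$ by $\sigma(x_j)/\sqrt m$ and apply Hadamard's inequality to the rows. This gives
$$|\det Y_{A^c,B^c}|\le\eta^{-\eta n}\prod_{j\notin B}\frac{\eta\sqrt m}{\sigma(x_j)} .$$
Here $\eta^{-\eta}\le2$. Thus $|\det f'(x)|$ is at most $2^n$ times the inner sum in (6), for a set of indices $I$ of total weight at least $1/2$. Averaging proves (6). □

## 6 The Number of Stable Components

Let $R(n,m,\varepsilon)$ be the largest number of stable components of a normalized system, and put
$$\Lambda=\min\{L\sqrt m,\ \sqrt{nmL},\ nm\}.$$
The three terms attain the minimum for $L\le n$, for $n\le L\le nm$, and for $L\ge nm$, respectively. This section is devoted to the following theorem.

**Theorem 6.1** *There are absolute constants $c,C>0$ such that, for all $n,m\ge1$ and $0<\varepsilon\le1/4$,*
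$$(c\Lambda)^n\le R(n,m,\varepsilon)\le(C\Lambda)^n .$$
*In addition, $R(n,m,\varepsilon)\le(nm)^n$.*

### 6.1 The Upper Bound

By (F2), each stable component contributes at least 1 to
$$\mathcal R=(2\varepsilon)^{-n}\int_{P_\varepsilon}|\det f'(x)|\,dx .$$
Also by (F2), $\mathcal R$ is the mean number of nonsingular solutions of $f=y$ in the box, for $y$ uniform in $[-\varepsilon,\varepsilon]^n$. So (F1) gives $\mathcal R\le(nm)^n$.

Now take $\varepsilon$-accurate models of order $k$ from an atlas of mass $\Omega$, and integrate (6) with $\eta=\varepsilon$. Consider the terms with a given $A$ and $B$, where $|B|=i$. For $j\in B$, bound the weight of $x_j$ by its supremum. With the other variables fixed, (F1) and (F2) bound the integral of $J_{I,A,B}$ over the variables in $B$ by $(4\varepsilon k)^i$. When we sum over $I$, each variable in $B$ contributes a factor $\Omega$. The weights of each remaining variable sum to 1, so that variable contributes $\int_0^1\varepsilon\sqrt m/\sigma=\pi\varepsilon\sqrt m$. Hence
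$$\mathcal R\le\frac{2^{n+1}}{(2\varepsilon)^n}\sum_{i=0}^n\binom ni^2(4\varepsilon k\Omega)^i(\pi\varepsilon\sqrt m)^{n-i}\le2\,\big(8k\Omega+2\pi\sqrt m\big)^n .$$

For the control-point atlas, take $k=\lceil2L\rceil$. Theorem 5.3 gives $k\Omega=O(L\sqrt m)$. If $L\le nm$, we may instead use the cell atlas with $r=\lceil\sqrt{nm/L}\,\rceil$ and $k=\lceil26L\rceil$. Lemma 5.4 then applies, and $k\Omega=O(\sqrt{nmL})$. These estimates prove the upper bounds.

### 6.2 The Lower Bound

The extremal systems combine an oscillating polynomial in one variable with a multilinear form of Wilkinson's polynomial.

**Lemma 6.2** *Let $p$ be an integer with $1\le p\le\max\{1,m/2\}$. Put $a=1$ if $p=1$, and $a=e^{-3p^2/m}$ otherwise. There is a normalized polynomial $h$ in one variable such that $\{t\in[0,1]:|h(t)|<a\}$ consists of $p$ disjoint intervals, each mapped homeomorphically onto $(-a,a)$.*

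**Proof:** For $p=1$ take $h(t)=2t-1$. Otherwise let $\alpha=\pi p/m\le\pi/2$, and put
$$z(t)=1-t+te^{\mathrm i\alpha},\qquad h(t)=\operatorname{Re}z(t)^m .$$
The Bernstein coefficients of $h$ are $\cos j\alpha$. We have $|z|\ge\cos(\alpha/2)\ge e^{-\alpha^2/4}$, so $|z|^m\ge a$. The angle $m\arg z$ increases strictly from 0 to $p\pi$. Thus $h$ alternates in sign at $p+1$ points where $|h|\ge a$, and it takes each value in $(-a,a)$ at least $p$ times.

The derivative is $h'=m\operatorname{Re}\big((e^{\mathrm i\alpha}-1)z^{m-1}\big)$. It vanishes exactly when $\alpha/2+(m-1)\arg z$ is a multiple of $\pi$, which happens $p-1$ times. So $h$ has $p$ strictly monotone pieces, and it takes each value in $(-a,a)$ once in the interior of each piece. □

**Lemma 6.3** *Let $q\ge1$, $0<a\le1$ and $0<\theta\le1/4$. Put $d=a/q$ and, for $1\le l\le q$,*
$$\xi_l=\Big(l-\frac{q+1}2\Big)d,\qquad F_l(v)=2^{-q}\prod_{j=1}^q(\xi_l-v_j).$$
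*Suppose that $\varepsilon\le4\theta(a/64)^q$. Then $\{v\in\mathbf R^q:|F(v)|\le\varepsilon\}$ is a disjoint union of compact sets $V_\pi$, one for each permutation $\pi$ of $\{1,\dots,q\}$. Each $V_\pi$ is mapped homeomorphically by $F$ onto $[-\varepsilon,\varepsilon]^q$, and its points satisfy $|v_j-\xi_{\pi(j)}|<\theta d$ for all $j$.*

**Proof:** Let $W(z)=\prod_l(z-\xi_l)$. Since $q!\ge(q/e)^q$,
$$d\,|W'(\xi_l)|=d^q\,(l-1)!\,(q-l)!\ge\frac{d^q\,(q-1)!}{2^{q-1}}\ge\frac2q\Big(\frac a{2e}\Big)^q. \tag{7}$$
By Lagrange interpolation, $F(v)=y$ holds exactly when $\prod_j(z-v_j)$ equals
$$W_y(z)=W(z)\Big(1+\sum_l\frac{2^qy_l}{(z-\xi_l)W'(\xi_l)}\Big).$$
Let $|y|\le\varepsilon$. At each point $z=\xi_l\pm\theta d$, the sum has absolute value at most
$$\frac{q^2}{2\theta}\Big(\frac{4e}a\Big)^q\varepsilon\le2q^2\Big(\frac e{16}\Big)^q\le\Big(\frac e4\Big)^q<1 .$$
So $W_y$ changes sign across each of the $q$ disjoint intervals $(\xi_l-\theta d,\xi_l+\theta d)$. It has one simple root in each, and these roots depend continuously on $y$. The solutions of $F(v)=y$ are the $q!$ orderings of these roots. □

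**Proof of the lower bound in Theorem 6.1:** First let $L<22$. Apply Lemma 6.2 with $p=\max\{1,\lfloor\sqrt m/2\rfloor\}$, so that $a>1/4$. The system $f_j=h(x_j)$ has $p^n$ stable components, and $p\ge\sqrt m/4\ge\Lambda/88$.

Now let $\lambda=L/22\ge1$, and put
$$q_0=\min\{n,\lfloor\lambda\rfloor\},\qquad \ell=\lambda/q_0\ge1,\qquad p=\max\big\{1,\lfloor\min\{\sqrt{m\ell},\,m/2\}\rfloor\big\}.$$
Take $h$ and $a$ from Lemma 6.2. Since $p^2/m\le\ell$, we have $\log(1/a)\le5\ell$.

Split the $n$ variables into blocks whose sizes $q$ satisfy $q_0\le q<2q_0$. For a block with variables $x_1,\dots,x_q$, take the $q$ normalized polynomials $F_l(h(x_1),\dots,h(x_q))$. We have
$$q\log(64/a)\le2q_0(6+5\ell)\le22\lambda=L,$$
so Lemma 6.3 applies with $\theta=1/4$. The sets $V_\pi$ lie in $(-a,a)^q$, and $h$ has $p$ inverse branches on $(-a,a)$. The block therefore has $q!\,p^q\ge(q_0p/e)^q$ components, each mapped homeomorphically onto the cube. The whole system has at least $(q_0p/e)^n$ stable components.

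Finally, $q_0p\ge\frac12\min\{\sqrt{m\lambda q_0},\,mq_0/2\}$. If $\lambda\le n$, then $q_0\ge\lambda/2$, and this is at least $\lambda\sqrt m/8$. If $\lambda>n$, then $q_0=n$, and it is at least $\frac14\min\{\sqrt{nm\lambda},nm\}$. In both cases $q_0p\ge\Lambda/176$. □

The components just constructed keep a root under *every* continuous perturbation $g$ with $|g|\le\varepsilon$. To see this, let $x(y)$ be the inverse of $f$ on the component, and apply Brouwer's theorem to $y\mapsto-g(x(y))$. Theorem 6.1 therefore remains true if stability is required under all $\varepsilon$-perturbations of the coefficients.

## 7 The Stable-Root Algorithm

**Theorem 7.1** *Given a normalized system $f$, $0<\varepsilon\le1/4$ and $0<\delta\le1/2$, the randomized algorithm* STABLE-ROOTS *returns a finite subset of $P_\varepsilon$. With probability at least $1-\delta$, this set meets every stable component. The running time is*
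$$(m+1)^{n+O(1)}\,\big(\log(m/\varepsilon)\big)^{O(n)}\,\log(1/\delta).$$
*In particular, it is at most $N^{O(\log L)}\log(1/\delta)$.*

### 7.1 The Algorithm

Each term of (6) corresponds to a system of low degree. We keep the model equations in $A$, give them random right-hand sides, fix the variables outside $B$ at random values, and solve for the variables in $B$. Inequality (6) says that these systems, taken together, have a reasonable chance of producing a point in any given stable component.

In the pseudocode, $\beta\in(0,1]$ is a volume fraction, $\tau\in(0,1)$ is an output accuracy, and $C_0$ is an absolute constant fixed in the proof of Lemma 7.2.

```
SAMPLE(f, ε, β, τ)
 1  k ← ⌈2 log(m/ε)⌉
 2  Γ ← the least power of 2 that is at least (2nmk)^(C0·n) / β
 3  compute the models T_I f of order k for the control-point atlas
 4  list ← empty
 5  for each I and each A, B ⊂ {1,…,n} with |A| = |B|
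 6      draw u uniformly from {0, 1/Γ, …, 1 − 1/Γ}^n
 7      x_j ← 3u_j² − 2u_j³ for each j outside B
 8      y_l ← ε(4u_j − 2) for each l in A, where j has the same
              position in B as l has in A
 9      append SOLVE(I, A, B, x, y, τ) to list
10  return list

STABLE-ROOTS(f, ε, δ)
 1  k ← ⌈2 log(2m/ε)⌉;  list ← empty
 2  repeat ⌈4 (4k)^n ln((nm)^n / δ)⌉ times
 3      append SAMPLE(f, ε/2, 1, ε/(8nm)) to list
 4  return the points x in list with |ESTIMATE(f, x)| ≤ 7ε/8
```

The two subroutines are as follows.

- SOLVE applies (F4) to $\sum_{l\in A}(T_If_l-y_l)^2$, as a polynomial in the variables $x_j$ with $j\in B$. It returns points of the box, including one within $\tau$ of each nonsingular solution in the box of $T_If_l=y_l$, $l\in A$. If $B$ is empty, it returns $x$.
- ESTIMATE evaluates the model belonging to the cell that contains $x$, in the cell atlas with $r=m$ and order $\lceil2\log(8/\varepsilon)\rceil+24n$. These models are computed once. By Lemma 5.4, the error is at most $\varepsilon/8$.

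### 7.2 Analysis

We first bound the probability that one call of SAMPLE reaches a given set.

**Lemma 7.2** *Let $X\subset[0,1]^n$ be defined by a conjunction of at most $5n$ polynomial inequalities of degree at most $nm$. Let $U\subset P_\varepsilon$ be a union of components of $X$ with $\operatorname{vol}f(U)\ge\beta(2\varepsilon)^n$. The probability that* SAMPLE$(f,\varepsilon,\beta,\tau)$ *returns no point within $\tau$ of $U$ is at most*
$$\exp\Big(-\frac\beta{4(4k)^n}\Big).$$

**Proof:** Call one pass through lines 6–9 a *trial*. Say that it *succeeds* if its system has a nonsingular solution in $U$.

*Step 1: Continuous sampling.* Suppose first that $u$ is uniform in $[0,1]^n$. The function $\psi(u)=3u^2-2u^3$ satisfies
$$\sigma(\psi(u))^2=u^2(1-u)^2(3-2u)(1+2u)\ge3u^2(1-u)^2 .$$
Hence $\psi'(u)=6u(1-u)\le4\sigma(\psi(u))$. Each variable fixed in line 7 therefore has a density $\rho\ge1/(4\sigma)$. Each $y_l$ is uniform in $[-2\varepsilon,2\varepsilon]$. By (F2), the expected number of nonsingular solutions in $U$ in the trial $(I,A,B)$ is
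$$\mu_{I,A,B}=(4\varepsilon)^{-|B|}\int_UJ_{I,A,B}(x)\prod_{j\notin B}\rho(x_j)\,dx .$$

By Theorem 5.3, the models are $\eta$-accurate for $\eta=\varepsilon/m$. For this value, $\eta\sqrt m/\sigma\le4\varepsilon\rho$. Integrating (6) over $U$ and using $\omega_I\le1$, we get
$$\beta(2\varepsilon)^n\le\int_U|\det f'|\le2^{n+1}(4\varepsilon)^n\sum_{I,A,B}\mu_{I,A,B}.$$
By (F1), a trial has at most $k^n$ nonsingular solutions. So the success probabilities of the trials sum to at least $\beta/(2(4k)^n)$.

*Step 2: Finitely many random bits.* We use a form of Davenport's counting principle [7]. Fix a trial, and let $Y$ be the semialgebraic set of those $u\in[0,1]^n$ for which it succeeds. Fix all coordinates of $u$ but one. Let $Z$ be the set of points of $X$ that are nonsingular solutions for some value of the remaining coordinate.

The set $Z$ is defined by a conjunction of $O(n)$ conditions of degree at most $\max\{nm,2nk\}$. By (F3), it has at most $K=(2nmk)^{O(n)}$ components. The set $Z\cap U$ is a union of such components, and the remaining coordinate of $u$ is a continuous function on $Z$. Hence every line parallel to a coordinate axis meets $Y$ in at most $K$ intervals or points.

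Replacing one uniform coordinate by a uniform grid value thus changes the probability of $Y$ by at most $K/\Gamma$. Replacing all $n$ changes it by at most $nK/\Gamma$. There are at most $(128(m+1))^n$ trials. For a large enough absolute constant $C_0$, the total change over all trials is at most $\beta/(4(4k)^n)$.

*Step 3: Independence.* The actual success probabilities therefore sum to at least $\beta/(4(4k)^n)$. The trials are independent, and a successful trial returns a point within $\tau$ of $U$. The bound follows from $1-t\le e^{-t}$. □

**Proof of Theorem 7.1:** A returned point has $|f|\le7\varepsilon/8+\varepsilon/8$, so it lies in $P_\varepsilon$.

Let $U$ be a stable component. Then $U'=U\cap P_{\varepsilon/2}$ is a union of components of $P_{\varepsilon/2}$, and $f(U')=[-\varepsilon/2,\varepsilon/2]^n$. Apply Lemma 7.2 with $X=P_{\varepsilon/2}$, with $\varepsilon/2$ in place of $\varepsilon$, and with $\beta=1$. Except with probability $\delta/(nm)^n$, the list contains a point $x$ within $\tau=\varepsilon/(8nm)$ of some $x'\in U'$. On the segment from $x'$ to $x$ we have
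$$|f|\le\varepsilon/2+2nm\tau=3\varepsilon/4 .$$
So $x$ belongs to $U$ and passes the test in line 4. By Theorem 6.1 there are at most $(nm)^n$ stable components, and a union bound proves the probability statement.

It remains to bound the time. A call of SAMPLE makes at most $(128(m+1))^n$ trials. Each applies (F4) to one polynomial of degree at most $2k$ in at most $n$ variables, at a cost of $k^{O(n)}m^{O(1)}$. Lemma 5.2 covers the construction of the models. The order $k'$ used by ESTIMATE is $O(L+n)$, so
$$\binom{n+k'}n\le\big(e(1+k'/n)\big)^n=L^{O(n)}.$$
Each estimate therefore costs $L^{O(n)}m^{O(1)}$. Since $k=O(\log(m/\varepsilon))$, multiplying by the number of repetitions gives the stated time. The last assertion follows from $\log(m/\varepsilon)\le(m+1)L$, $n\le\log N$ and $L\ge2$. □

### 7.3 Optimality of the Exponent

By the sparsification lemma [10], the randomized exponential time hypothesis can be stated as follows. There is a $\delta_0>0$ such that no bounded-error randomized algorithm decides 3-SAT, for formulas with $s$ variables and at most $s$ clauses, in time $O(2^{\delta_0s})$.

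**Theorem 7.3** *Assume this hypothesis. There are constants $\gamma,\varepsilon_0>0$ such that the following holds for each fixed $0<\varepsilon\le\varepsilon_0$. No bounded-error randomized algorithm, given a normalized system with $m=3$, distinguishes in time $O(L^{\gamma n})$ between these two cases:*

1. *$P_\varepsilon$ has a stable component;*
2. *$P_\varepsilon$ is empty.*

*This holds even for coefficients whose bit length is bounded in terms of $\varepsilon$.*

STABLE-ROOTS distinguishes the two cases. Since $N=n4^n$ here, we have $L^{\gamma n}=N^{\Omega(\log L)}$. So the exponent in Theorem 7.1 has the right order even when only one point is wanted.

**Proof:**

*Step 1: Encoding assignments.* Let $q=2^b$ be a constant, chosen below. Given a formula, add unused variables so that $qb$ divides $s$. Take $s/b$ real unknowns $x_j$, put $v_j=2x_j-1$, and split them into blocks of size $q$. Each unknown will represent $b$ Boolean variables. In each block, impose the equations of Lemma 6.3 with $a=1$.

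For each block, guess a nondecreasing labeling $\lambda:\{1,\dots,q\}\to\{0,1\}^b$. There are at most $4^q$ labelings per block, and so at most $4^{s/b}$ guesses in all. The *permutation point* $v_j=\xi_{\pi(j)}$ gives the bits $\lambda(\pi(j))$ to unknown $j$. Every Boolean assignment arises from some guess and some choice of permutations.

*Step 2: Encoding clauses.* Within a block, define the multi-affine polynomials
$$\chi_{j,l}=\frac1{W'(\xi_l)}\prod_{j'\ne j}(\xi_l-v_{j'}).$$
At a permutation point, $\chi_{j,l}$ equals 1 if $\pi(j)=l$ and 0 otherwise. By (7), its Bernstein coefficients are at most $2^{O(q)}$ in absolute value. At permutation points, the indicator that a literal is false is a sum of at most $q$ such polynomials. The indicator that a clause is false is a product of at most three such sums.

Divide the clauses into $s/b$ groups of at most $b$ clauses. Let $V_t$ be the sum of the clause polynomials in group $t$. It has degree at most 3 in each unknown, involves at most $3bq$ unknowns, and has Bernstein coefficients bounded by $2^{O(q)}$. Introduce a new unknown $u_t\in[0,1]$ and the equation
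$$\frac{u_t-\frac12+V_t}K=0 .$$
Choose the integer $K=2^{O(q)}$, with $K\ge4$, large enough for two purposes. The left side must be normalized. Also, $V_t$ must change by at most $1/8$ when each $v_j$ moves by at most $1/K$ within $[-1,1]$. We now have a normalized system with $n=2s/b$.

*Step 3: Correctness.* There is an absolute constant $C_1$ with the following property. If $L\ge C_1q$, then $K\varepsilon\le1/8$ and Lemma 6.3 applies with $\theta=1/K$. Let $q$ be the largest power of 2 with $L\ge C_1q$.

Suppose that $P_\varepsilon$ contains a point. At that point every $V_t$ is at most $5/8$, and $v$ is within $1/K$ of a permutation point. At the permutation point, every $V_t$ is a nonnegative integer not exceeding $3/4$, and hence is zero. So the formula is satisfiable.

Conversely, suppose that a permutation point encodes a satisfying assignment. For each right-hand side $y$ with $|y|\le\varepsilon$, Lemma 6.3 gives a nearby solution of the block equations, which depends continuously on $y$. There $|V_t|\le1/8$. The remaining equations are solved by $u_t=\frac12-V_t+Ky_t\in[\frac14,\frac34]$. These solutions form a connected subset of $P_\varepsilon$, and the component that contains it is stable.

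*Step 4: Time.* Suppose that an algorithm as in the statement exists. Run it $O(n)$ times for each guess, and take majorities. Including the cost of writing down the systems, this decides the formula in time $2^{O(s/b)}L^{2\gamma s/b}$, up to a factor depending on $\varepsilon$. For small $\varepsilon$ we have $b\ge\frac12\log L$, so $L^{2\gamma s/b}\le2^{4\gamma s}$. Take $\gamma=\delta_0/8$, and take $\varepsilon_0$ so small that the first factor is at most $2^{\delta_0s/2}$. This contradicts the hypothesis. □

## 8 Examples and Applications

### 8.1 A System That Defeats Convex Hull Subdivision

A step of PP or LP replaces the current box by a smaller, possibly empty, box and may then split it. The smaller box contains every $x$ for which $(x,0)$ lies in the convex hull of the control points of each equation [19]. This property alone forces a superpolynomial number of steps.

**Proposition 8.1** *For each $n\ge2$ there is a normalized system with $m=1$ and $|f|>1/3$ on the whole box, on which PP and LP each need at least*
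$$\frac1{2n}\Big(\frac{\sqrt n}{2\pi}\Big)^n=N^{\Omega(\log\log N)}$$
*steps to discard the box. This remains true if the equations may be replaced by real linear combinations at each step.*

**Proof:** Let
$$Q(x)=\frac12\prod_{j=1}^n\Big(1+\frac{\mathrm i\,(2x_j-1)}{\sqrt n}\Big).$$
Take $f_1=\operatorname{Re}Q$ and $f_2=\dots=f_n=\operatorname{Im}Q$. At the vertices, $|Q|\le\sqrt e/2<1$, so the system is normalized. Everywhere $|Q|\ge1/2$, so $|f|\ge1/(2\sqrt2)>1/3$. Each partial derivative of $\arg Q$ is at least $1/\sqrt n$.

Consider a box whose side lengths sum to at least $2\pi\sqrt n$. Along each half of its increasing diagonal, $\arg Q$ changes by at least $\pi$. Every real linear combination of the equations therefore vanishes on both halves. If $z$ is the center of the box, then $(z,0)$ lies in the convex hull of the graph of each such combination. It also lies in the convex hull of the control points over any larger box.

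The region discarded in one step is a union of at most $2n$ boxes. We have shown that the side lengths of each sum to less than $2\pi\sqrt n$. By the inequality of arithmetic and geometric means, each has volume at most $(2\pi/\sqrt n)^n$. □

### 8.2 Simple Roots Without Randomness

Call a root $\zeta$ *$\kappa$-regular* if $\|f'(\zeta)^{-1}\|\le\kappa$ and $\zeta$ lies in the box at distance at least $1/\kappa$ from its boundary. This forces $\kappa\ge2$. Such roots can be found with certainty, whatever the rest of the solution set looks like.

**Theorem 8.2** *Let $f$ be a normalized system, and let $\varepsilon\le(8nm\kappa)^{-2}$. Every $\kappa$-regular root $\zeta$ lies in a stable component whose points are within $4\kappa\varepsilon$ of $\zeta$. A deterministic algorithm computes a subset of $P_\varepsilon$ that meets all of these components, in time $(m+1)^{n+O(1)}L^{O(n)}$.*

**Proof:**

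*Step 1: Contraction.* Let $r=1/(8n^2m^2\kappa)$, let $B$ be the cube of radius $r$ about $\zeta$, and let $J=f'(\zeta)$. On $B$ we have $\|f'-J\|\le4n^2m^2r=1/(2\kappa)$.

Suppose that a polynomial map $g$ satisfies $\|g'-J\|\le3/(4\kappa)$ on $B$ and $|g(\zeta)|\le r/(4\kappa)$. Then $x\mapsto x-J^{-1}g(x)$ is a contraction of $B$ into itself, with ratio $3/4$. So $g$ has exactly one zero in $B$. This zero is nonsingular and lies within $4\kappa|g(\zeta)|$ of $\zeta$.

Apply this to $g=f-y$ with $|y|\le\varepsilon\le r/(8\kappa)$. The zero depends continuously on $y$ and stays within $4\kappa\varepsilon\le r/2$ of $\zeta$. Hence $P_\varepsilon\cap B$ is a stable component.

*Step 2: One model is accurate throughout $B$.* Use the control-point atlas, and put $r_0=1/(4M)$. Let $v\in\mathbf C^n$ with $|v|\le r_0$, and let $|s|=2$. The blossom of $f_l$ satisfies $|G(y)|\le\prod_\nu(|y_\nu|+|1-y_\nu|)$. So $y\mapsto G(y+s\bar v)$ is bounded by $(1+1/M)^M<3$ on $\{0,1\}^M$. Applying (1) and (5) to this polynomial, and then (4), we get
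$$\sum_I\omega_I(\zeta)\,|D_If_l(\zeta+v)|^2\le3\cdot4^{-k}.$$
Sum over $l$ and average over the torus $|v_1|=\dots=|v_n|=r_0$. By Parseval's identity, there is an $I$ such that, for every $l$, each Taylor coefficient of $D_If_l$ at $\zeta$ of total degree $d$ is at most $\sqrt{3n}\,2^{-k}r_0^{-d}$ in absolute value.

We have $2r/r_0\le1/(2n)$ and $(1-1/(2n))^{-n}\le2$. Hence $|D_If|\le4\sqrt n\,2^{-k}$ on the complex polydisc of radius $2r$ about $\zeta$. Cauchy's estimate gives $\|(D_If)'\|\le4n^{3/2}2^{-k}/r$ on $B$. For a suitable $k=O(L)$, both bounds are at most $\varepsilon/(64nm\kappa)$. By Step 1, $T_If$ then has a nonsingular zero within $\varepsilon/(16nm)$ of $\zeta$.

*Step 3: The algorithm.* For every $I$, solve $T_If=0$ by (F4) to accuracy $\varepsilon/(16nm)$. Filter the results as in line 4 of STABLE-ROOTS. Some computed point is within $\varepsilon/(8nm)$ of $\zeta$. It lies in $B$, has residual at most $\varepsilon/4$, and passes the filter. The time is bounded as in Theorem 7.1. □

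### 8.3 Extrema, Tangencies and Non-Square Systems

A tangential root need not lie in a stable component. An overdetermined system has no such components in our sense. Both cases can be reached through minimization, at the price of a factor $n$ inside the logarithm. The tilting argument below is the one used for the Alexandrov maximum principle [9].

**Theorem 8.3** *Given a normalized polynomial $g$ and $0<\delta\le1/2$, a randomized algorithm finds, with probability at least $1-\delta$, a point of the box at which $g$ is within $\varepsilon$ of its minimum. The time is $(m+1)^{n+O(1)}(\log(nm/\varepsilon))^{O(n)}\log(1/\delta)$.*

**Proof:** The polynomials $f_j=\partial_jg/(2m)$ are normalized. Put $\varepsilon'=\varepsilon/(8nm)$. For a closed face of the box whose free coordinates form the set $A$, let $U$ be the set of its points with
$$|f_j|\le\varepsilon'\quad(j\in A),\qquad g\le\min g+\varepsilon/4 .$$
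For each $y\in[-\varepsilon',\varepsilon']^n$, consider a minimizer of $g(x)-2m\sum_jy_jx_j$ over the box. It lies in the relative interior of some face. There it satisfies $f_j=y_j$ for $j\in A$, and $g\le\min g+2nm\varepsilon'$. So it belongs to the set $U$ of that face.

There are $3^n$ faces. For at least one of them, the image of $U$ under $(f_j)_{j\in A}$ therefore fills a fraction at least $3^{-n}$ of $[-\varepsilon',\varepsilon']^A$. If that face is a vertex, the vertex belongs to $U$. Otherwise Lemma 7.2 applies on the face, with $X=U$ and $\beta=3^{-n}$.

List all vertices. On every other face, repeat SAMPLE with parameters $\varepsilon'$, $\beta=3^{-n}$ and $\tau=\varepsilon'$, until the failure bound of Lemma 7.2 is below $\delta$. With probability at least $1-\delta$, some listed point has $g\le\min g+\varepsilon/2$. Estimate $g$ to within $\varepsilon/8$ at all listed points, and return the point with the least estimate. The time is bounded as in Theorem 7.1. □

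Now let $f_1,\dots,f_s$ be any number of normalized polynomials that have a common root in the box, of any multiplicity. The polynomial $g=\frac1s\sum_lf_l^2$ is normalized for degree $2m$, and its minimum is zero. Applying Theorem 8.3 to $g$ with accuracy $\varepsilon^2/s$ gives, with probability at least $1-\delta$, a point at which every $|f_l|$ is at most $\varepsilon$.

## 9 Concluding Remarks

At accuracy $2^{-L}$, the number of real root clusters that a Bernstein system determines is at most $(CL\sqrt m)^n$, and a point in each can be found in time $N^{O(\log L)}$. Convex hull subdivision cannot achieve this by discarding root-free boxes, as Proposition 8.1 shows. The models of Section 5 avoid the difficulty because none of them has to be valid on a whole box.

The results have several limitations.

- The constants are large, and the algorithm has not been implemented. We do not suggest that it competes with PP or LP in the small dimensions typical of surface intersection.
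- The output may contain several points of one component, as well as points of unstable components. The algorithm does not sort the points by component.
- Completeness in Theorem 7.1 holds with high probability. It is certain only for the regular roots of Theorem 8.2.
- The tolerance is absolute. An equation whose coefficients vary greatly in size may be smaller than $\varepsilon$ on a large part of the box.

Three questions remain open. Can Theorem 7.1 be made deterministic with the same exponent? What is the analogue of Theorem 6.1 for relative perturbations of the coefficients? Finally, can SOLVE be replaced by numerical continuation [5], so as to obtain a practical method?
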